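# A Trichotomy for Multi-Environment MDPs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-environment MDP (MEMDP), the agent sees everything except a constant. This restriction lowers almost-sure reachability from EXPTIME to PSPACE, and it makes problems decidable that are undecidable for partially observable MDPs (POMDPs). We determine exactly which types of hidden *variables* can be added without losing these benefits. A type is a finite domain with finitely many rational stochastic update operations. A model may read its variables arbitrarily, and objectives refer to visible states. Every type falls into one of three classes, which can be recognized in polynomial time. In the first class, almost-sure reachability is PSPACE-complete for every fixed number of variables. In the other two, it is EXPTIME-complete for every sufficiently large fixed number. In the first two classes, almost-sure and limit-sure parity are decidable and parity values can be approximated to any precision. In the third, all three problems are undecidable for every sufficiently large fixed number of variables.

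## 1 Introduction

Markov decision processes (MDPs) describe an agent that controls a stochastic system whose state it can see. If part of the state is hidden, one obtains a partially observable MDP (POMDP), and few synthesis problems remain solvable. Almost-sure reachability is EXPTIME-complete [9]. Limit-sure reachability [16], almost-sure parity [1] and value approximation [18] are undecidable.

Multi-environment MDPs (MEMDPs) [20] hide only which of finitely many transition functions is in force. Van der Vegt, Jansen and Junges [22] proved that almost-sure reachability is PSPACE-complete for this model, and the other three problems were later shown to be decidable [10]. In [22], a MEMDP is written as a program with hidden constants. The drop in complexity is explained by monotonicity: an environment that has been excluded stays excluded.

Hidden quantities are often not constant. An obstacle drifts, a component wears out, a password is replaced. We therefore ask:

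> *Which operations on hidden variables preserve the algorithmic advantages of MEMDPs?*

*Our approach.* We fix a *type*, that is, a finite domain and a set of stochastic operations on it. We then extend MEMDPs with hidden registers of this type. The answer turns on one pattern. Two runs of a register start from the same value and undergo the same operations. They have a *gap* at a step where the first run could not have moved to the next value of the second.

If the first run can stay in a strongly connected component while gaps keep occurring, belief supports can serve as rewritable memory. Almost-sure reachability is then EXPTIME-hard. Otherwise, a path visits only polynomially many belief supports, and the recursion of [22] applies.

If both runs can stay in an end component while gaps keep occurring, the registers implement a hidden coin that can be kept, disclosed and tossed again. Five such coins give undecidability. Otherwise, the hidden process forgets its past, apart from its initial value and a few exceptional steps. From this we derive algorithms for all three problems.

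**Related work.** Three lines of research are closest.

*MEMDPs.* Raskin and Sankur [20] studied two environments. They introduced the distinction between end components that do and do not allow learning, which we reuse. For any number of environments, PSPACE-completeness is known for almost-sure reachability [22], almost-sure Rabin objectives [21] and limit-sure parity [10]. Values can be approximated [10, 4]. The minimax step from priors to worst-case environments follows [4].

*POMDPs.* Fijalkow et al. [15] approximate reachability values of posterior-deterministic POMDPs. These correspond to types with deterministic operations, so our algorithm covers them. It also allows noise and irreversible random changes, and it handles parity objectives. Revealing POMDPs [3] and the Doeblin condition of Chatterjee et al. [11] give further decidable classes. They rely on disclosure or on a reset of the whole belief, and so exclude general MEMDPs. We do not subsume them, because our classification places no condition on observations. Our models are multi-environment POMDPs in the sense of [5].

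*Probabilistic automata and hidden Markov chains.* Irreversible branching appears in hierarchical automata [6]. Daviaud et al. [14] approximate polynomially ambiguous automata by limiting the number of branchings. They also encode counters in exponents to prove exact thresholds undecidable. We use both ideas. Amplifying rare outcomes by restarts goes back to [13, 16]. Our forgetting property is a uniform version of Kaijser's subrectangularity [17]. The linear program that tests whether two hidden processes can be told apart adapts an idea of Chen and Kiefer [12].

**Contributions.** We classify all types (Theorem 1). The classification locates the boundary between PSPACE and EXPTIME for almost-sure reachability with a fixed number of registers. It also shows that almost-sure parity, limit-sure winning and value approximation share one decidability boundary. Proofs not given in the main text are in the appendices.

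## 2 Problem Statement

All input probabilities are rational. Vectors are nonnegative row vectors. We write $\|x\|$ for the sum of the entries of $x$, and $1_B$ for the indicator vector of a set $B$.

An *action graph* has finitely many nodes. Each node has a possibly empty set of actions, and each node-action *pair* has a nonempty set of successors. An *end component* (EC) is a nonempty set of pairs that is closed under successors and strongly connected. A maximal one is a MEC. The following facts are standard, cf. [2].

**Lemma 1.** *Let a process move through an action graph with $n$ nodes, possibly stopping. Suppose each successor of the chosen pair has conditional probability at least $c$ given the past. Then the expected number of steps that use a pair outside all ECs is at most $nc^{-n}$. On almost every infinite run, the pairs used infinitely often form an EC.*

**Definition 1 (Type).** A *type* is a finite nonempty set $\Gamma$ of stochastic matrices, called *operations*, on a finite domain $H$.

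**Definition 2 ($\Gamma$-MEMDP).** A *$\Gamma$-MEMDP with $k$ registers* consists of:

- finite sets $S$ of visible states, $A$ of actions and $I$ of environments;
- an initial state $s_\iota$ and initial distributions $\iota_i\in\mathit{Dist}(H^k)$ for $i\in I$;
- explicitly tabulated functions $p_i\colon S\times H^k\times A\to\mathit{Dist}(S)$;
- a map $\mathrm{op}\colon S\to\Gamma^k$.

In environment $i$, state $s$ and register contents $h$, action $a$ leads to a state $s'$ drawn from $p_i(s,h,a)$. Each register $j$ is then updated independently by the operation $\mathrm{op}_j(s')$.

The *hidden states* are $Q=I\times H^k$. A visible step $e=(s,a,s')$ has the matrix

$$M_e\big((i,h),(i,h')\big)=p_i(s,h,a)(s')\prod_{j=1}^k\mathrm{op}_j(s')(h_j,h'_j),$$

with zero entries between different environments. A belief support $U\subseteq Q$ is updated to $U\circ e=\mathit{Supp}(1_UM_e)$. The initial support is $U_\iota$.

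Policies may randomize and see only visible states and actions. By Kuhn's theorem, we may also give them private random memory. A *parity objective* $\varphi$ colors $S$ with natural numbers and requires that the least color seen infinitely often is even. Reachability is the special case with absorbing targets.

**Example 1.** If the $p_i$ ignore the registers, we obtain a MEMDP. Conversely, every POMDP is a one-register model over some type. The visible state holds the last action $a$ and observation $o$. Its operation is the law of the next hidden state, given the current hidden state, $a$ and $o$. For posterior-deterministic POMDPs, these operations can be taken deterministic. ∎

> Given a $\Gamma$-MEMDP and an objective $\varphi$, let $\mathrm{val}=\sup_\sigma\min_{i\in I}\Pr_i^\sigma(\varphi)$.
> The **Almost-Sure Problem** asks whether one policy satisfies $\varphi$ with probability 1 in all environments.
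> The **Limit-Sure Problem** asks whether $\mathrm{val}=1$.
> The **Approximation Problem** asks to compute $\mathrm{val}$ up to a given $\varepsilon>0$.

The first two problems do not change if the initial hidden state is drawn from any distribution with support $U_\iota$.

## 3 A Classification of Types

### 3.1 Forks and Gaps

We view $\Gamma$ as an action graph on $H$. A pair $(h,\gamma)$ is *recurrent* if it belongs to an EC. Strongly connected components (SCCs) refer to the graph with an edge $h\to h'$ whenever $\gamma(h,h')>0$ for some $\gamma\in\Gamma$.

**Definition 3 (Fork).** A *fork* is a finite or infinite sequence of operations $\gamma_0\gamma_1\dots$ with two paths $h_0h_1\dots$ and $h'_0h'_1\dots$ such that $h_0=h'_0$, $\gamma_t(h_t,h_{t+1})>0$ and $\gamma_t(h'_t,h'_{t+1})>0$. It has a *gap* at time $t$ if $\gamma_t(h_t,h'_{t+1})=0$.

**Definition 4.** A type is

- *quasi-monotone* if every fork whose first path stays in one SCC has finitely many gaps;
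- *forgetful* if every fork whose two paths use only recurrent pairs has finitely many gaps;
- *retentive* if it is not forgetful.

Every quasi-monotone type is forgetful. Both properties can be checked in polynomial time. In the corresponding graph on $H\times H$, one looks for a cycle that contains a gap and is reachable from the diagonal.

**Theorem 1 (Trichotomy).** *Fix a type $\Gamma$. The problems for $\Gamma$-MEMDPs behave as follows.*

| Type | Almost-sure reachability | Almost-sure parity, limit-sure parity, approximation |
|---|---|---|
| quasi-monotone | PSPACE-complete | decidable |
| forgetful, not quasi-monotone | EXPTIME-complete | decidable |
| retentive | EXPTIME-complete | undecidable |

*PSPACE-completeness holds for every fixed number $k$ of registers. EXPTIME-completeness and undecidability hold for every sufficiently large fixed $k$. Decidability holds even if the forgetful type and $k$ are part of the input.*

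The theorem combines Theorems 2, 3 and 4 below.

**Example 2.** On $H=\{0,1\}$, consider the identity $\mathsf{id}$, the negation $\mathsf{flip}$, and

$$\mathsf{noise}=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix},\quad \mathsf{wear}=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\quad \mathsf{blink}=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix}.$$

The types $\{\mathsf{id},\mathsf{flip}\}$, $\{\mathsf{noise}\}$ and $\{\mathsf{wear}\}$ are quasi-monotone. The type $\{\mathsf{id},\mathsf{wear}\}$ is in the middle class. The types $\{\mathsf{id},\mathsf{noise}\}$ and $\{\mathsf{blink}\}$ are retentive. ∎

**Corollary 1.** *(a) Suppose $\mathsf{id}\in\Gamma$. Then $\Gamma$ is forgetful iff every recurrent pair has a single successor. It is quasi-monotone iff every pair with a successor in its own SCC has a single successor.*

*(b) A type consisting of one irreducible aperiodic matrix is quasi-monotone if the matrix has no zero entry, and retentive otherwise.*

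### 3.2 Crossings and Memory Cells

All upper bounds rest on the next lemma. Put $L=k|H|^2+1$ and fix a visible path $e_0\dots e_{n-1}$. A sequence $\rho_0\dots\rho_n$ in $Q$ is a *hidden path* if $M_{e_t}(\rho_t,\rho_{t+1})>0$ for all $t$. It is a *free path* if this holds after deleting the factor $p_i$ from each $M_{e_t}$. A path is *level* if each register stays in one SCC.

**Lemma 2 (Crossing).** *Let $\rho$ be a hidden path and $\rho'$ a free path over the same $n\ge L$ steps, with $\rho_0=\rho'_0$. Assume that $\Gamma$ is quasi-monotone and $\rho$ is level, or that $\Gamma$ is forgetful and both paths use only recurrent pairs. Then $M_{e_t}(\rho_t,\rho'_{t+1})>0$ for one of the last $L$ steps $t$.*

For the lower bounds, we turn gaps into memory. A *guarded word* on $m$ registers is a sequence $(Y_t,\boldsymbol\gamma_t)_{0\le t<D}$ with $Y_t\subseteq H^m$ and $\boldsymbol\gamma_t\in\Gamma^m$. Its *weight* from $h$ to $h'$ is the probability that the registers, started in $h$ and updated by the $\boldsymbol\gamma_t$, lie in $Y_t$ at every time $t<D$ and end in $h'$.

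**Lemma 3 (Cells).** *(a) If $\Gamma$ is not quasi-monotone, there are $m$, distinct $\mathbf 0,\mathbf 1\in H^m$, and guarded words $\mathsf{hold},\mathsf{toss}_0$ of a common length $D\ge1$ such that*

$$\mathsf{hold}(\mathbf0,\mathbf0),\ \mathsf{hold}(\mathbf1,\mathbf1),\ \mathsf{toss}_0(\mathbf0,\mathbf0),\ \mathsf{toss}_0(\mathbf0,\mathbf1)>0,\qquad \mathsf{hold}(\mathbf0,\mathbf1)=0.$$

*(b) If $\Gamma$ is retentive, we can also require $\mathsf{hold}(\mathbf1,\mathbf0)=0$ and a word $\mathsf{toss}_1$ of length $D$ with positive weight from $\mathbf 1$ to both values. Moreover, whenever a guard of these words holds, the next update uses only recurrent pairs.*

We call such a group of $m$ registers a *cell*. Its registers run through the same fork with different time shifts, so that one of them is at a gap in every step.

## 4 Computational Complexity

**Theorem 2.** *If $\Gamma$ is quasi-monotone, almost-sure reachability is PSPACE-complete for every fixed $k$. Otherwise, it is EXPTIME-complete for every sufficiently large fixed $k$.*

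PSPACE-hardness holds already for MEMDPs [22], and membership in EXPTIME holds for all POMDPs [9]. Lemmas 5 and 6 supply the other two bounds.

### 4.1 Deciding Almost-Sure Winning for Quasi-Monotone Types in PSPACE

The *belief graph* has the nodes $(s,U)$ with $U\neq\emptyset$ and the edges given by $U\mapsto U\circ e$. Supports may now grow as well as shrink. The next lemma takes the place of monotonicity.

**Lemma 4.** *Fix a quasi-monotone type and $k$. There is a polynomial in $|S|,|A|,|I|$ that bounds the number of distinct nodes on every path of the belief graph.*

**Lemma 5.** *For a fixed quasi-monotone type and fixed $k$, almost-sure reachability is in PSPACE.*

*Proof.* We run the recursion of [22] over the SCCs of the belief graph. By Lemma 4, each SCC has polynomial size and each chain of SCCs has polynomial length. The SCC of a node can be listed in polynomial space by Savitch's theorem.

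To solve an SCC, first solve its polynomially many outside successors recursively. Turn the winning ones into targets and the others into losing sinks. This is correct because almost-sure winning depends only on the support. What remains is a belief-observation MDP of polynomial size, whose winning region is computable in polynomial time [8]. Both the recursion depth and the space per level are polynomial. ∎

### 4.2 Deciding Almost-Sure Winning for All Other Types Is EXPTIME-hard

**Lemma 6.** *If $\Gamma$ is not quasi-monotone, almost-sure reachability is EXPTIME-hard with two cells.*

For each environment, the belief support records whether a cell might hold $\mathbf 1$. One cell thus stores $|I|$ bits, and $\mathsf{toss}_0$ erases them. The reduction copies the tape of an alternating Turing machine back and forth between the two cells.

## 5 Algorithms for Forgetful Types

**Theorem 3.** *Given a forgetful type $\Gamma$, a $\Gamma$-MEMDP and a parity objective, the almost-sure and limit-sure problems are decidable, and the value can be computed to any precision.*

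The theorem follows from Lemmas 11, 12 and 13.

### 5.1 Threads and Quiet Components

For $e=(s,a,s')$, write $M_e=R_e+X_e$. Here $R_e$ keeps the rows $(i,h)$ in which every pair $(h_j,\mathrm{op}_j(s'))$ is recurrent. Steps taken by $R_e$ are *regular*, and the others are *exceptional*. For a visible path $u$, let $R_u$ be the product of its matrices, and let $B\cdot u=\mathit{Supp}(1_BR_u)$. Let $\mu$ be the least positive entry of the $M_e$, and put $c=\mu^{L+1}$.

**Definition 5 (Thread).** A *thread vector* at $s$ is the normalization of a nonzero vector $1_{\{q\}}R_u$, where $u$ is a possibly empty visible path ending in $s$. Its support $B$ is a *thread* at $s$. Action $a$ *exposes* $B$ if $1_BX_{(s,a,s')}\ne0$ for some $s'$.

The threads can be computed by a subset construction.

**Lemma 7.**

1. *There is a computable bound $b$ on the expected number of exceptional steps, valid for all policies and initial states.*
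2. *The positive entries of a thread vector are at least $\mu^L$. The same holds for the normalization of $xR_v\neq0$ if $\mathit{Supp}(x)$ is a thread and $|v|\ge L$.*
3. *There are computable numbers $\Lambda_n\to1$ with the following property. Let $x,x'$ have the same thread $B$ as support, and let $|v|=n\ge L$ with $B\cdot v\ne\emptyset$. Then the normalizations of $xR_v$ and $x'R_v$ agree entrywise up to a factor $\Lambda_n$.*

Suppose the hidden state is distributed as a thread vector with support $B$, and action $a$ is played. By part 2, each step $e=(s,a,s')$ with $B\cdot e\neq\emptyset$ has probability at least $c$. If $a$ exposes $B$, the step is exceptional with probability at least $c$. We use these two bounds throughout.

**Definition 6 (Quiet pair).** A *configuration* is a tuple $z=(s,B_1,\dots,B_m)$ of $m\ge1$ threads at $s$. A pair $(z,a)$ is *quiet* if $a$ exposes no $B_j$ and, for each $e=(s,a,s')$, the sets $B_j\cdot e$ are all empty or all nonempty. In the second case, $z\cdot e=(s',B_1\cdot e,\dots,B_m\cdot e)$ is a successor. An EC of quiet pairs is a *quiet component*.

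Let $E$ be a quiet component. Two indices are *equivalent*, written $j\sim j'$, if at some $z\in E$ there are distributions $\xi,\eta$ with supports $B_j,B_{j'}$ such that

$$\|\xi R_u\|=\|\eta R_u\|\quad\text{for all paths } u \text{ in } E \text{ from } z.$$

Pushing $\xi$ and $\eta$ along a path gives such *witnesses* at every configuration of $E$.

**Lemma 8.** *The relation $\sim$ is a decidable equivalence relation. Let $x,x'$ be distributions with supports $B_j,B_{j'}$.*

1. *If $j\sim j'$, then $\|xR_u\|/\|x'R_u\|$ is bounded over all paths $u$ in $E$. The bound is uniform over $x,x'$ whose positive entries are at least $\mu^L$.*
2. *If $j\not\sim j'$ and actions are drawn uniformly from $E$, then $x$ and $x'$ induce mutually singular laws on infinite visible paths. In particular, finite tests distinguish them with arbitrarily small error.*

### 5.2 Approximating the Value

A *belief* at $z$ is a tuple $x=(x_1,\dots,x_m)$ with $\mathit{Supp}(x_j)\subseteq B_j$. It need not be normalized. A *payoff function* $g(z,x)$ is, for each $z$, a supremum of linear forms in $x$ with coefficients in $[0,1]$. It is therefore monotone, homogeneous, subadditive and 1-Lipschitz. We call it *computable* if it can be approximated to any precision at rational points.

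**Lemma 9 (Optimal stopping).** *Let $g$ be a computable payoff function on a quiet component $E$. Put*

$$W(z,x)=\sup\sum_{\text{leaves }w}g(z\cdot w,\,xR_w),$$

*where the supremum ranges over finite decision trees that use only pairs of $E$. Then $W$ is a computable payoff function, uniformly in the data.*

After a long stay in $E$, the agent can learn the equivalence class and almost nothing else. It can then wait for the most favorable recent history before stopping.

To handle the other steps, we track finitely many hypotheses about the exceptional steps so far.

**Definition 7 (Ledger).** Fix positive integers $K,N$. A *ledger* is a list of entries $(B,n,r)$, each a thread with two counters. Initially it lists $(\{q\},0,0)$ for $q\in U_\iota$.

An entry is *separating* for action $a$ if no entry is exposed and, for some $e=(s,a,s')$, its set $B\cdot e$ is nonempty while that of another entry is empty. A step $e$ updates each entry as follows.

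1. Increase $n$ if the entry is exposed, and $r$ if it is separating.
2. Replace the entry by its *children*: $(B\cdot e,n,r)$ if $B\cdot e\ne\emptyset$, and $(\{q\},n,r)$ for every $q\in\mathit{Supp}(1_BX_e)$.
3. Discard children with $n>K$ or $r>N$.

The ledger depends only on the visible history. The *true entry* starts at the initial hidden state. It passes to the first child on a regular step, and to the child $\{q\}$ on an exceptional step into $q$. Given the visible history and the true entry, the hidden state is distributed as the thread vector of that entry.

**Lemma 10.** *Put $G=|Q|(|Q|+1)^K$. On every run, the family forest of entries has at most $G$ branches, and at most $G(K+N+1)$ steps from a nonempty ledger are not quiet. Under every policy, the true entry is discarded in item 3 with probability at most $b/(cK)+G/(cN)$. These bounds persist if further entries are deleted depending on the visible history.*

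**Lemma 11.** *The value can be computed to any precision.*

The algorithm alternates Lemma 9 with single steps outside quiet components. It stops at a depth obtained from Lemmas 1 and 10.

### 5.3 Limit-Sure and Almost-Sure Winning

Let $\mathcal W$ be a set of nodes of the belief graph. Action $a$ is *safe* at $(s,U)$ if all its successor nodes lie in $\mathcal W$. We apply this notion to a configuration through the union of its threads. An EC is *even* if its least color is even.

**Definition 8 (Stuck).** A configuration whose union lies in $\mathcal W$ is *stuck* if the following hold in the graph reachable from it by safe quiet pairs:

- (i) every safe action is quiet;
- (ii) no EC is even;
- (iii) in every EC, all indices are equivalent.

**Lemma 12.** *We have $\mathrm{val}=1$ iff $(s_\iota,U_\iota)$ lies in a set $\mathcal W$ that is closed under taking nonempty subsets of supports and has no stuck configuration.*

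Repeating a thread does not affect whether a configuration is stuck. Hence there are only finitely many sets and configurations to check.

For almost-sure winning, consider the action graph on triples $(s,U,B)$ with $(s,U)\in\mathcal W$ and a thread $B\subseteq U$. Its actions are the safe actions that do not expose $B$. Its successors are $(s',U\circ e,B\cdot e)$ for $B\cdot e\ne\emptyset$.

Call $\mathcal W$ *live* if every node $(s,U,\{q\})$ can reach an even EC or a node whose thread is exposed by a safe action.

**Lemma 13.** *An almost-sure winning policy exists iff $(s_\iota,U_\iota)$ lies in a live set.*

## 6 Undecidability for Retentive Types

**Theorem 4.** *Let $\Gamma$ be retentive and let $\varepsilon\in(0,1)$ be rational. For one environment and every sufficiently large fixed $k$, no algorithm separates*

1. *reachability value $1$ from reachability value at most $\varepsilon$, or*
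2. *almost-sure winning for a parity objective from parity value $0$.*

We reduce through an intermediate model. A *coin program* has finitely many visible control states and five hidden bits, initially zero. The control state, the bits and the action determine the probabilities of finitely many visible *outcomes*.

Two outcomes, *win* and *lose*, end the episode. Every other outcome names the next control state and marks each bit either "hold" or "toss from $\beta$". A toss from $\beta$ may occur only when the bit equals $\beta$, and it replaces the bit by a fair coin.

With the remaining probability, the episode ends in a *draw*. The program is *$\kappa$-small* if the outcome probabilities always sum to at most $\kappa$. The *gain* and *loss* of a policy are its probabilities of win and lose in one episode.

**Lemma 14.** *From a two-counter machine and rationals $\kappa,\varepsilon\in(0,1)$, one can construct a $\kappa$-small coin program with the following properties. If the machine halts, there are policies with positive gain and arbitrarily small ratio of loss to gain. Otherwise, $\mathrm{gain}\le\varepsilon\cdot\mathrm{loss}$ for every policy.*

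The program contains a test that can be passed with probability above a threshold iff the machine halts. Lowering one risk raises a second risk, and the second can be lowered only by passing the test many times in a row. This amplifies any excess over the threshold exponentially.

**Lemma 15.** *For every retentive $\Gamma$ there are $k$ and a rational $\kappa\in(0,1)$ with the following property. Every $\kappa$-small coin program can be effectively turned into a $\Gamma$-MEMDP with one environment and $k$ registers that almost surely plays infinitely many episodes, with visible wins and losses. Given the full past at the start of an episode, its probabilities of win and lose are the gain and loss of some policy of the program. Every policy of the program can be realized in every episode.*

*Proof of Theorem 4.* Combine the two lemmas. Additional registers are ignored.

For part 1, make win and lose absorbing, with win as the target. If the machine halts, repeating one policy wins with probability $\mathrm{gain}/(\mathrm{gain}+\mathrm{loss})$, so the value is 1. Otherwise, summing over episodes gives $\Pr(\text{win})\le\varepsilon\Pr(\text{lose})\le\varepsilon$.

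For part 2, give lose color 1, win color 2 and all other states color 3. Call an episode *decisive* if it is not a draw. If the machine halts, use a policy with $\mathrm{loss}/\mathrm{gain}\le2^{-r}$ while waiting for the $r$-th decisive episode. By the Borel–Cantelli lemma, this wins almost surely. Otherwise, from the start of any episode, the next $r$ decisive episodes exist and are all wins with probability at most $\varepsilon^r$. The objective then has probability 0. ∎

## 7 Conclusion

Two conditions on forks determine which types of hidden variables preserve the benefits of MEMDPs. One marks where the polynomial-space argument of [22] ends, and the other marks where decidability ends. The lower bounds use unrestricted reading and a number of registers that depends on the type. They leave room for decidable classes that limit either resource. We have not determined the complexity of the problems in Theorem 3.

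## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Partition the nodes into classes: the MECs and the remaining singletons. The classes can be ordered so that every pair outside the MECs has a successor in an earlier class. Otherwise, there is a nonempty set of classes, each of which has such a pair with all successors in the set. These pairs and the MEC pairs of the set would then contain an EC with a pair outside all MECs, a contradiction.

MEC pairs preserve the class, and $n$ consecutive non-MEC steps cannot all descend. So each block of $n$ such steps remains incomplete with conditional probability at least $c^n$. This gives the bound $nc^{-n}$.

Finally, a pair used infinitely often almost surely produces each of its successors infinitely often. ∎

### A.2 Proof of Corollary 1

(a) Suppose a pair of the stated kind has two successors. Let the two paths of a fork move to them, the first staying in the SCC, and then apply $\mathsf{id}$ forever. Every later step is a gap, and all pairs $(h,\mathsf{id})$ are recurrent. If no such pair has two successors, the two paths of every relevant fork coincide, so there are no gaps.

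(b) A positive matrix has no gaps. Suppose $\gamma(h,h')=0$, and choose $h''$ with $\gamma(h'',h')>0$. All pairs are recurrent, and some power of $\gamma$ is positive. A fork can therefore return to $(h,h'')$ infinitely often and move its second path to $h'$ each time. ∎

### A.3 Proof of Lemma 2

In each register, $\rho$ and $\rho'$ form a finite fork of the relevant kind. It has at most $|H|^2$ gaps. Otherwise two gaps occur at the same pair of values, and repeating the segment between them gives infinitely many gaps.

Hence one of the last $L$ steps, say $t$, is a gap in no register. At this step, all register factors of $M_{e_t}(\rho_t,\rho'_{t+1})$ are positive. The factor $p_i$ depends only on $e_t$ and $\rho_t$, and it is positive because $\rho$ is a hidden path. ∎

### A.4 Proof of Lemma 3

(a) Take a fork with infinitely many gaps whose first path stays in one SCC. As in A.3, we may assume that it is periodic from a gap time $t_0$, with period $d$. Use $d$ registers and put

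$$x_t=(h_{t_0+l+t})_{0\le l<d},\qquad x'_t=(h'_{t_0+l+t})_{0\le l<d},\qquad \boldsymbol\gamma_t=(\gamma_{t_0+l+t})_{0\le l<d}.$$

For every $t$, the register with $l+t\equiv0\pmod d$ is at a gap. So $\boldsymbol\gamma_t$ cannot move $x_t$ to $x'_{t+1}$. In particular, $x_{t+1}\ne x'_{t+1}$.

Let $\mathbf0=x_0$ and $\mathbf1=x'_0$. They differ by periodicity. For any multiple $D$ of $d$, the guards $\{x_t,x'_t\}$ define a suitable word $\mathsf{hold}$.

For $\mathsf{toss}_0$, consider register $l$. Walk from $h_{t_0+l}$ back to $h_0$, and then follow the fork until time $t_0+l+d$. This gives two paths with the same operations from $h_{t_0+l}$, one to $h_{t_0+l}$ and one to $h'_{t_0+l}$. The first is a closed walk. By prefixing copies of it to both paths, we reach any multiple of their length. Let $D$ be a common multiple of $d$ and all these lengths. The guards are the positions of the two resulting paths in $H^d$.

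(b) Now the fork uses only recurrent pairs, so it lies in one MEC. Use $2d$ registers with $\mathbf0=(x_0,x'_0)$ and $\mathbf1=(x'_0,x_0)$. The guards $\{(x_t,x'_t),(x'_t,x_t)\}$ exclude crossings in both directions. Construct both toss words register by register as in (a), with the walks back to $h_0$ inside the MEC. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Fix a path of the belief graph with supports $U_0,U_1,\dots$. We maintain *leaders*, which are hidden states with a time stamp. The initial leaders are $(q,0)$ for $q\in U_0$.

A leader *expires* at the first time $t$ that no level hidden path from it reaches. It is then replaced by all $(q',t)$ that a hidden path from it reaches. Thus every element of $U_t$ is reached by a hidden path from a current leader.

Each replacement has descended to a lower SCC in some register and has the same environment. The leaders therefore form a forest with at most $|I||H|^k$ roots, branching at most $|H|^k$, and depth at most $k|H|$. For fixed $\Gamma$ and $k$, there are $O(|I|)$ expiry times.

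Suppose no leader expires in $(t_0,t]$, where $t\ge t_0+L$. We claim that $U_t$ consists of the endpoints of paths from $U_{t_0}$ that are free until time $t-L$ and hidden afterwards.

Every element of $U_t$ is such an endpoint. Conversely, take such a path and extend it backwards to a leader that is current at time $t_0$. Call the result $\rho'$. The leader has a level hidden path $\rho$ up to time $t$. By Lemma 2, we can switch from $\rho$ to $\rho'$ within the last $L$ steps. The result is a hidden path, so its endpoint lies in $U_t$.

Between two expiry times, each node after the first $L$ is thus determined by the last $L$ visible steps and the relation on $H^k$ given by the free part. There are at most $2^{|H|^{2k}}$ such relations. So the path has $O\big(|I|(|S||A|)^{L+1}\big)$ distinct nodes. ∎

### B.2 Proof of Lemma 6

Acceptance is EXPTIME-hard for alternating machines with an explicitly given binary tape of $n$ positions that halt on all branches [7]. Take $I=\{1,\dots,n\}\times\{0,1\}$ and two cells, both initially $\mathbf0$.

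A *command* runs one guarded word on each cell, using $D$ visible states. A violated guard leads to the target, and so does a final value outside $\{\mathbf0,\mathbf1\}$. The latter test is part of the first transition of the next command. For a cell $l$ and an environment $i$, the commands are:

- $\mathsf{clear}(l)$: run $\mathsf{toss}_0$ on cell $l$ and $\mathsf{hold}$ on the other cell.
- $\mathsf{write}(l,i)$: go to the target if the environment is $i$ and cell $l$ is $\mathbf1$. Otherwise hold both cells.
- $\mathsf{check}(l,i)$: go to a losing sink if the environment is $i$ and cell $l$ is $\mathbf1$. Otherwise hold both cells.

As long as neither the target nor the sink is reached, the possible cell values in environment $i$ between commands form a product $F_1(i)\times F_2(i)$. Each factor is $\{\mathbf0\}$ or $\{\mathbf0,\mathbf1\}$.

By Lemma 3(a), holding preserves a factor, and $\mathsf{clear}(l)$ sets every $F_l(i)$ to $\{\mathbf0,\mathbf1\}$. The command $\mathsf{write}(l,i)$ sets $F_l(i)$ to $\{\mathbf0\}$. Every finite command sequence is completed with positive probability. Provided all earlier checks were safe, a check on a previously cleared cell avoids the sink surely iff the matching write has occurred since the last clear.

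First clear cell 1 and write $(j,\beta_j)$ to it for every initial tape bit $\beta_j$. The visible state stores the machine state, the head position and the active cell. A machine step proceeds as follows.

1. The policy states the bit under the head, which is checked on the active cell.
2. The machine transition is chosen by the policy in existential states, and uniformly at random in universal states.
3. The other cell is cleared.
4. For each position, the policy states its bit. The bit is checked on the active cell, and its updated value is written to the other cell.
5. The cells swap roles.

Acceptance leads to the target, and rejection to the sink. A first false statement reaches the sink with positive probability. A truthful policy wins almost surely iff it avoids rejection on all branches. So a winning policy exists iff the machine accepts. The construction has polynomial size. ∎

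## C Proofs for Section 5

### C.1 Proof of Lemma 7

(1) Apply Lemma 1 to each register in the action graph $\Gamma$, and add the bounds.

(2) Let $B$ be a thread and $|v|=L$. We first show:

$$\text{every nonzero row of } R_v \text{ indexed by } B \text{ has support } B\cdot v. \tag{$*$}$$

Let row $q\in B$ be nonzero and let $y\in B\cdot v$. From the origin of $B$ there is a regular hidden path $\rho$ through $q$ to the end of $v$. There is also a regular hidden path $\rho'$ from that origin to $y$. By Lemma 2, we can switch from $\rho$ to $\rho'$ during $v$. The switch uses the same row as $\rho$, so it is regular. Hence $R_v(q,y)>0$, which proves $(*)$.

Each nonzero row has sum at most 1 and entries at least $\mu^L$ on $B\cdot v$. Every normalized nonnegative combination of these rows therefore has entries at least $\mu^L$ there. This covers all paths of length at least $L$. For shorter paths from a single state, the bound is immediate.

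(3) Follow the entrywise ratio $f=x'/x$. A path $v$ replaces it by

$$f'(y)=\frac{\sum_q x(q)R_v(q,y)f(q)}{\sum_q x(q)R_v(q,y)}.$$

This is an average, so the interval $[\min f,\max f]$ never grows.

Let $|v|=L$, and let $\omega$ be the normalized restriction of $x$ to the nonzero rows. By $(*)$, the averaging weights are at least $\mu^L\omega(q)$ for every $y$. So $\max f-\min f$ shrinks by a factor $1-\mu^L$.

After the first $L$ steps, part 2 gives $\max f/\min f\le\mu^{-2L}$. For normalized vectors, $\min f\le1\le\max f$. We may therefore take

$$\Lambda_n=1+\mu^{-2L}(1-\mu^L)^{\lfloor n/L\rfloor-1}.\qquad∎$$

### C.2 Proof of Lemma 8

For $z\in E$, let $V_n(z)$ be the span of the row-sum vectors of $R_u$, for paths $u$ in $E$ from $z$ with $|u|\le n$. These spaces increase with $n$. Once none of them grows in a step, none grows later. So paths of length at most $D=|Q||E|$ suffice in the definition of $\sim$. The existence of witnesses is then a finite system of linear equations and strict inequalities, which is decidable.

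(1) The vectors $x$ and $x'$ are within constant factors of the witnesses $\xi$ and $\eta$, for which the ratio is 1. With witnesses fixed at each configuration, the factors depend only on the least positive entries of $x$ and $x'$.

(2) After $L$ steps, the two normalized vectors stay in the compact set of distributions with the required supports and positive entries at least $\mu^L$. No pair in this set is a pair of witnesses. So the two conditional laws $P,P'$ of the next $D$ steps differ. By compactness, there is $\beta<1$ such that always $\sum_w\sqrt{P(w)P'(w)}\le\beta$.

For the laws of the first $L+rD$ steps, this sum is at most $\beta^r$. It tends to zero, which gives mutual singularity.

By (1) and (2), $j\sim j'$ iff the likelihood ratio is bounded in both directions. This relation is transitive. ∎

### C.3 Proof of Lemma 9

Each tree yields a payoff function, so $W$ is one too. By the Lipschitz property, we may assume that each $x_j$ has support exactly $B_j$. Unroll the equation

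$$W(z,x)=\max\Big\{g(z,x),\ \max_{a:(z,a)\in E}\ \sum_{e=(s,a,s')}W(z\cdot e,xR_e)\Big\}$$

for $n\ge L$ steps. It remains to estimate $W(z',y)$, where $z'=z\cdot v$, $y=xR_v$ and $|v|=n$. Write $\Lambda=\Lambda_n$.

For a path $u$ of length $n$ in $E$, let $\rho_j(u)$ be the normalization of $1_{B_j}R_u$, with $B_j$ taken at the start of $u$. For a class $C$ of $\sim$, let $y^C(u)$ have component $\|y_j\|\rho_j(u)$ for $j\in C$, and zero elsewhere. Put

$$F(y)=\sum_C\ \max_{|u|=n}\ g\big(\mathit{last}(u),y^C(u)\big).$$

We show that $\Lambda^{-3}F(y)\le W(z',y)\le\Lambda^3F(y)$. This suffices: $F$ is computable, the unrolled recursion preserves relative errors, and $\Lambda_n\to1$.

Pick a representative $j_C$ of each class, and put $\pi_C(w)=\|y_{j_C}R_w\|/\|y_{j_C}\|$. For $j\in C$, push witnesses of $j\sim j_C$ from $z$ along $v$. By Lemma 7(3), the results are within a factor $\Lambda$ of the normalizations of $y_j$ and $y_{j_C}$. Hence $\|y_jR_w\|/\|y_j\|$ is within a factor $\Lambda^2$ of $\pi_C(w)$, for every path $w$ in $E$ from $z'$.

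Let $u$ consist of the last $n$ steps of $vw$. A second use of Lemma 7(3) gives

$$\Lambda^{-3}\,\pi_C(w)\,y^C(u)_j\ \le\ y_jR_w\ \le\ \Lambda^3\,\pi_C(w)\,y^C(u)_j\qquad(j\in C). \tag{$**$}$$

*Upper bound.* At each leaf of a tree, split the belief by classes, and apply subadditivity and $(**)$. For each $C$, the numbers $\pi_C(w)$ sum to 1 over the leaves. This gives $W(z',y)\le\Lambda^3F(y)$.

*Lower bound.* Let $u_C$ attain the maximum for $C$, and let $\delta>0$. Play uniformly in $E$. By Lemma 8, after finitely many steps we can guess a class so that guess $C$ has probability at least $1-\delta$ under $\pi_C$, for each $C$.

After guessing $C$, continue until the last $n$ steps form $u_C$, and stop. This happens almost surely, because $E$ is strongly connected and each available step has conditional probability at least $c/|A|$. Truncating at a large depth costs at most another $\delta$.

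By monotonicity and $(**)$, this randomized tree earns at least $(1-2\delta)\Lambda^{-3}F(y)$. It is a mixture of deterministic trees, so one of them earns at least as much. Let $\delta\to0$. ∎

### C.4 Proof of Lemma 10

Only exposed entries have several children, and they have at most $|Q|+1$. A branch splits at most $K$ times, so there are at most $G$ branches. Each non-quiet step increases a counter on some branch, and a branch sees at most $K+N+1$ increases.

Each exposure of the true entry is an exceptional step with conditional probability at least $c$. The expected number of exposures is therefore at most $b/c$.

Each time the true entry is separating, another branch ends with conditional probability at least $c$. The expected number of these times is at most $G/c$.

Markov's inequality gives the claimed bound. Further deletions affect none of these arguments. ∎

### C.5 Proof of Lemma 11

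First fix a rational prior on $I$. Choose $K$ and then $N$ so that the probability in Lemma 10 is at most $\varepsilon$. Declare a run lost when its true entry is discarded. This changes the optimal winning probability by at most $\varepsilon$. Call the new optimum $V$.

A maximal quiet component is *good* if it contains an even EC. From a good component, we win almost surely by playing uniformly until that EC is reached, and then uniformly inside it. Conversely, by Lemmas 10 and 1, almost every run that is not declared lost settles in a quiet component. If the run wins, this component is even. So $V$ is the optimal probability of reaching a good component before being declared lost.

Call a step *loud* if its pair lies in no quiet component. Let $n$ be the number of configurations with at most $G$ threads. By Lemmas 1 and 10, the expected number of loud steps is at most

$$Z=\big(G(K+N+1)+1\big)\,(1+nc^{-n}).$$

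Let $V_r$ be the optimal probability of reaching a good component with at most $r$ loud steps, as a function of the visible state, the ledger and the belief. At the initial belief, $0\le V-V_r\le Z/r$.

On good components, $V_r(x)=\|x\|$. Elsewhere $V_0=0$, and $V_{r+1}$ is obtained in two stages.

1. Let $g$ be the maximum, over loud actions, of the sum of $V_r$ over the successor beliefs. Put $g=0$ if there is no loud action. Successor beliefs depend linearly on $x$ and have total mass at most $\|x\|$, so $g$ is a payoff function.
2. Outside quiet components, $V_{r+1}=g$. On a maximal quiet component that is not good, $V_{r+1}$ is the function $W$ of Lemma 9. The ledger counters are constant there.

By induction, every $V_r$ is computable. We can thus approximate the optimum for each rational prior.

The vectors $(\Pr_i^\sigma(\varphi))_{i\in I}$ form a convex set, since policies can be mixed. By the minimax theorem, $\mathrm{val}$ is the minimum over priors of the optimum for that prior. This optimum is 1-Lipschitz in the prior, so a finite grid of priors suffices. ∎

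### C.6 Proof of Lemma 12

($\Leftarrow$) Choose $K,N$ so that the probability in Lemma 10 is at most $\varepsilon$. The policy maintains a ledger and plays safe actions. By closure under subsets, the union of a nonempty ledger stays in $\mathcal W$.

The current configuration is not stuck. The policy picks a shortest safe quiet path to a violation of (i), (ii) or (iii). It tries to follow this path and picks a new one after any deviation. There are finitely many configurations with at most $G$ threads. So while the true entry is present, each attempt succeeds with probability bounded away from zero. On arrival, the policy acts as follows.

- For (i), it plays the safe action that is not quiet.
- For (ii), it plays uniformly in the even EC forever. This wins almost surely if the true entry is present.
- For (iii), it tests the thread vectors of two inequivalent entries against each other with error at most $\varepsilon/G$, using Lemma 8. It deletes the rejected entry.

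Each test ends a branch, so there are at most $G$ tests. Case (i) also occurs boundedly often. Hence almost surely the true entry is removed or case (ii) is reached. The true entry is removed with probability at most $2\varepsilon$.

($\Rightarrow$) Let $\mathcal W$ consist of the nodes $(s,U)$ with value 1 under the uniform distribution on $U$. This set is closed under subsets. There are finitely many nodes, so some $\eta>0$ has the following property: from any vector whose node is outside $\mathcal W$, every policy loses mass at least $\eta$ times the least positive entry.

Suppose $(s,B_1,\dots,B_m)$ is stuck. Choose thread vectors $x_j$ with supports $B_j$ and start from their average. This distribution has value 1. Consider any policy.

By (i), all steps before the first unsafe action are quiet. By (ii) and Lemma 1, runs without an unsafe action lose almost surely. Lemma 1 also gives a number $n_0$, independent of the policy, with the following property. With probability at least $1/2$, at most $n_0$ steps outside the ECs of the safe graph occur before the first unsafe action, if there is one.

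On such histories $w$, all ratios $\|x_jR_w\|/\|x_{j'}R_w\|$ are bounded by a constant. Indeed, a step outside the ECs changes them by a factor of at most $1/c$. A stay in a MEC changes them by a bounded factor, by (iii) and Lemma 8(1).

With Lemma 7(2), every state in the current support therefore has posterior at least some $\zeta>0$ that is independent of the policy. An unsafe action now loses with conditional probability at least $\eta\mu\zeta$. Every policy thus loses with probability at least $\min(1,\eta\mu\zeta)/2$, a contradiction. ∎

### C.7 Proof of Lemma 13

($\Rightarrow$) Let $\mathcal W$ be the set of almost-sure winning nodes. A winning policy for $(s,U)$ plays only safe actions and wins from each $q\in U$. Suppose no exposing safe action is reachable from $(s,U,\{q\})$. Then the run from $q$ follows the graph of triples, and each successor has conditional probability at least $c$. By Lemma 1, the run settles in an EC, and this EC is almost surely even. So $\mathcal W$ is live.

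($\Leftarrow$) Let $D$ be the number of triples. The policy tracks the support $U$ and plays in rounds. In each round it guesses $q\in U$ uniformly and tries to follow a shortest path that witnesses liveness from $(s,U,\{q\})$. A deviation ends the round.

If the path leads to an exposing action, the policy plays it and the round ends. If the path leads to an even EC, the policy plays uniformly in that EC. The round then ends when a step outside the EC is observed, or when the $r$-th wait for its least color exceeds $rD$ steps. All actions are safe, and a round that never ends satisfies the objective.

Condition on the full past, including the hidden state, at the start of a round. With probability at least $c^D/|Q|$, the guess is right and the path is followed. An exposing action then causes an exceptional step with probability at least $c$. In an even EC, the round lasts forever with probability at least

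$$\prod_{r\ge1}\big(1-(1-p)^r\big)>0,\qquad p=(c/|A|)^D.$$

So there is $p_0>0$ such that each round, with conditional probability at least $p_0$, contains an exceptional step or never ends. By Lemma 7(1), the expected number of rounds is at most $(b+1)/p_0$. Almost surely, some round never ends. ∎

## D Proofs for Section 6

### D.1 Proof of Lemma 14

**The machine.** We use nondeterministic machines with three integer counters, initially zero, and instructions $\mathsf{inc}_j$, $\mathsf{dec}_j$ and $\mathsf{zero}_j$. A path is *valid* if counter $j$ is zero at each $\mathsf{zero}_j$.

Halting of two-counter machines [19] reduces to the existence of a valid path from the initial location $\ell_0$ to the final location. To test that counter $j$ is positive, move at least one unit from it to counter 3 and execute $\mathsf{zero}_j$. Then move units back and execute $\mathsf{zero}_3$. We add an instruction $\mathsf{finish}$ at the final location.

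Put $\theta=\kappa/4$ and $\vartheta=\kappa\theta$. Every action not described below leads to a draw.

**The test.** Three bits hold a value $f\in\{\pm1,\pm2,\pm3,0,0'\}$. For an instruction $\alpha$, define $\mathrm{stay}_\alpha(f)$ and $d_\alpha(f)$ as follows.

- For $\mathsf{inc}_j$, $\mathrm{stay}$ is $2\theta$ at $f=+j$, $\theta/2$ at $f=-j$, and $\theta$ elsewhere. For $\mathsf{dec}_j$, the two signs are exchanged. In both cases $d=0$.
- For $\mathsf{zero}_j$, $\mathrm{stay}=\theta$. Further, $d=1$ on $\{0,0'\}$, $d=-1$ on $\{\pm j\}$, and $d=0$ elsewhere.
- For $\mathsf{finish}$, $\mathrm{stay}=0$. Further, $d=1$ on $\{0,0'\}$ and $d=0$ elsewhere.

At a location, the policy picks an outgoing instruction $\alpha$. The test moves to the next location with probability $\mathrm{stay}_\alpha(f)$. It is *passed* with probability

$$\theta\big(1-\mathrm{stay}_\alpha(f)\big)+\tfrac\theta2\,d_\alpha(f).$$

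Both numbers are nonnegative, and their sum is at most $7\theta/2<\kappa$. A pass discloses $f$, tosses the three bits, and leads to the control state *hub*.

Start the test at $\ell_0$ with $f$ uniform. A deterministic policy is a path $\alpha_0\alpha_1\dots$ of the machine. Let $w_t(f)$ be the probability of having value $f$ and still running after $t$ instructions. If the counters are then $n_1,n_2,n_3$, we have

$$w_t(\pm j)=\theta^t2^{\pm n_j}/8,\qquad w_t(0)=w_t(0')=\theta^t/8.$$

The terms $\theta(1-\mathrm{stay})$ telescope. So the probability of passing is at most

$$\theta+\tfrac\theta2\sum_t\Delta_t,\qquad\text{where }\Delta_t=\sum_fw_t(f)\,d_{\alpha_t}(f),$$

with equality if the path ends in $\mathsf{finish}$.

For $\mathsf{zero}_j$, we get $\Delta_t=\theta^t(2-2^{n_j}-2^{-n_j})/8$. This is $0$ if $n_j=0$, and at most $-\theta^t/16$ otherwise. For $\mathsf{finish}$ at time $T$, we get $\Delta_T=\theta^T/4\le\theta^{T-1}/16$. One invalid test therefore cancels the final bonus.

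Hence a valid halting path passes with some probability $\theta'>\theta$. If there is no such path, every policy passes with probability at most $\theta$.

**The amplifier.** The other two bits hold one of the values *good*, *early*, *late* and *void*. Under every action, the start state tosses all five bits and moves to *wait* with probability $\kappa$. The remaining transitions are given in the table. They hold all bits, and they all have probability 0 for *void*.

| State, action | good | early | late |
|---|---|---|---|
| wait, pump | wait: $\kappa/2$ | wait: $\kappa\vartheta/2$ | wait: $\kappa$ |
| wait, commit | hub: $\kappa$ | lose: $\kappa^2$ | hub: $\kappa$ |
| hub, again | $\ell_0$: $\kappa$ | none | $\ell_0$: $\kappa/2$ |
| hub, claim | win: $\varepsilon\kappa$ | none | lose: $\kappa$ |

At every visit to *hub*, the value $f$ is uniform and independent of the other two bits and the visible history.

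Consider a deterministic policy that pumps $n$ times and then commits. Policies that never commit have gain 0. Let $s_r$ be the probability of claiming after exactly $r$ passed tests, given *good* and given that *hub* is reached. For *late*, this probability is $2^{-r}s_r$. With $C=\frac{\kappa^3}{4}(\kappa/2)^n$, we obtain

$$\mathrm{gain}=\varepsilon C\sum_rs_r,\qquad \mathrm{loss}=C\Big(\vartheta^n+\sum_r2^{n-r}s_r\Big).$$

Suppose the machine does not halt. Each return to *hub* then has conditional probability at most $\kappa\theta=\vartheta$, so $\sum_{r\ge n}s_r\le\vartheta^n$. Also $\sum_{r<n}s_r\le\sum_r2^{n-r}s_r$. Hence $\mathrm{gain}\le\varepsilon\cdot\mathrm{loss}$. This inequality is linear, so it extends to randomized policies.

Suppose the machine halts. Follow the valid path in exactly $n+l$ tests and then claim. This gives $s_{n+l}=(\kappa\theta')^{n+l}$ and

$$\frac{\mathrm{loss}}{\mathrm{gain}}=\frac1\varepsilon\Big((\theta/\theta')^n(\kappa\theta')^{-l}+2^{-l}\Big).$$

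Choosing first $l$ and then $n$ large makes the ratio arbitrarily small. ∎

### D.2 Proof of Lemma 15

Represent the bits by five cells from Lemma 3(b). Let $w$ be the least of the six positive weights named in that lemma, and put $\kappa=w^5$. The two weights of a toss sum to at most 1, so $\kappa<1$.

**Simulating a move.** Suppose the cells spell the current bits. An outcome $o$ other than win and lose, with program probability $p(o)$, is *started* with probability $p(o)/\kappa$. Win and lose occur with their program probabilities. These numbers sum to at most 1, since the program is $\kappa$-small. With the remaining probability, the episode *aborts*, which counts as a draw.

A started outcome passes through $D$ visible states. Their operations execute $\mathsf{hold}$ or $\mathsf{toss}_\beta$ on each cell, as $o$ prescribes. The episode aborts if a guard fails or a cell ends outside $\{\mathbf0,\mathbf1\}$.

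Otherwise, let $w_l$ be the weight of the word on cell $l$ from its old value to its new value. The old value equals the new one for $\mathsf{hold}$, and equals $\beta$ for $\mathsf{toss}_\beta$. So $w_l$ is determined by $o$ and the current registers. If $o$ tosses $\tau$ bits, the result is *accepted* with probability $2^{-\tau}\prod_l(w/w_l)$. Otherwise the episode aborts. Acceptance and the next program move take place in the same transition, so no idle operation is needed.

The probability that $o$ is started, executed and accepted with a given admissible result is

$$\frac{p(o)}\kappa\cdot\prod_lw_l\cdot2^{-\tau}\prod_l\frac w{w_l}=p(o)\,2^{-\tau},$$

exactly as in the program. Until the episode ends, the visible states reveal only the outcomes. Actions in intermediate states have no effect. Policies therefore correspond in both directions, with the same gain and loss.

**Restarting.** After an abort, a win or a loss, the model enters a *reset state*. A reset state consists of a tuple $\boldsymbol\gamma\in\Gamma^k$, which is its operation, and a mark saying whether a win or a loss has just occurred. The tuple is drawn uniformly among those that are recurrent for the current register values.

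If all cells hold $\mathbf0$, a reset state behaves like the start state of the program. Otherwise it draws another, unmarked, reset state. The model starts in an unmarked reset state with all cells $\mathbf0$.

By Lemma 3(b), only recurrent pairs are ever used, so each register stays in its MEC. During a reset, the registers evolve as independent irreducible Markov chains. Their product has a strictly positive stationary distribution, so all its states are recurrent.

Every earlier register update is a possible step of this product chain. The current contents are thus reachable from the initial contents, and by recurrence the reset almost surely returns to them. Finally, each episode ends almost surely because $\kappa<1$. ∎
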